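\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\pl}{\eta_{\mathrm{pl}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Risk}{\mathfrak{R}}

\title{Beyond Equal Weights: Calibrated Consensus and the\\
Optimal Stationarity Floor for Federated Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated fine-tuning through pseudo-labeled public prompts keeps communication independent of model size. However, the convergence theorem of Abourayya, Kleesiek and Kamp for this approach leaves a squared gradient norm of order $G^2(\tau+\pl^2+d/B)$. Here $G$ bounds the gradients, $\tau$ is the KL shift of the prompts, $\pl$ is the pseudo-label error, $d$ is the number of parameters and $B$ is the public batch size.
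We let clients reweight the public examples using a few scalars. Under the same assumptions, this removes $d$ and lowers the limiting error to $G^2\kappa^2$, where $\kappa$ is the largest $p$ with $\KL(\mathrm{Ber}(p)\|\mathrm{Ber}(\pl))\le\tau$. With correct pseudo-labels the limit is zero for every finite shift.
We then determine the best error attainable by any protocol. With $N$ public examples and $b$ further bits received by each client, it is of order
\[
G^2\min\Big\{1,\ \frac1{\sqrt N}+\pl^2+\frac{\tau^2}{\log^2\big(\e+\tau/(\pl+1/N)\big)}+\frac{\tau}{b}\Big\},
\]
and a polynomial-time protocol attains it.
\end{abstract}

\section{Introduction}

Organizations that fine-tune a language model together often cannot pool their data, and sending model updates is expensive. FedCoFiT, introduced by Abourayya, Kleesiek and Kamp~\cite{akk}, addresses both constraints. Clients answer public prompts, a server selects consensus answers, and every client trains on the resulting pseudo-labeled examples with equal weights.

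The main guarantee for this method, \cite[Theorem~1]{akk}, concerns the average client objective $F$. For $\Lambda$-smooth $F$ with initial gap $D$ and step size $\eta\le1/(4\Lambda)$, it states that on an event of probability at least $1-\rho$,
\begin{equation}\label{eq:old}
\frac1T\sum_{t<T}\E\|\nabla F(\theta^t)\|^2\le\frac{4D}{\eta T}+2\Lambda\eta\Big(\sigma^2+\frac{\zeta^2}4\Big)+\frac34\Delta_T(\rho)^2,
\end{equation}
where $\sigma^2$ is the minibatch variance, $\zeta^2$ measures client heterogeneity, and
\[
\Delta_T(\rho)=G\sqrt{2\tau}+2G\pl+4G\sqrt{\tfrac2B\big(d\log5+\log\tfrac{2T}{\rho}\big)} .
\]

This guarantee has three limitations. First, it exceeds the trivial bound $G^2$ unless $B>38d$. Second, the error of order $G^2\tau$ remains however much public data is used. Third, the analyzed update applies private gradients directly to a shared iterate, which needs messages of model size. Existing theory for biased SGD removes only the first limitation. We therefore ask: \textbf{How close to stationarity can clients get when their messages do not grow with the model?}

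Our answer rests on a step that we call \textbf{calibration}. The shared model is trained only on public examples, and the clients send short messages that determine the weight of each example. Equal weights pay for every difference between the public and private distributions. Calibrated weights pay only for the private mass that the public examples fail to cover.

We make three contributions.
\begin{itemize}
\item We prove a stationarity bound that is never worse than~\eqref{eq:old}, does not depend on $d$, and has limiting floor $G^2\kappa^2$ (Theorem~\ref{thm:step}).
\item We show that the weights can be learned from $O(\tau/\varepsilon^2)$ scalars per client over the \emph{whole run}, where $G^2\varepsilon^2$ is the target error. This number depends on neither $d$ nor $T$ (Theorem~\ref{thm:pers}).
\item We prove matching lower bounds for all protocols. They give the optimal joint dependence on $N$, $b$, $\tau$ and $\pl$ with no logarithmic gap, and the exact constant of the floor (Theorem~\ref{thm:minimax}).
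\end{itemize}

\section{Related Work}

FedCoFiT extends federated co-training~\cite{fedct} to text generation. Other recent analyses of prediction sharing study contraction of the disagreement between peers~\cite{tally} and estimation rates for quantized logits~\cite{dubey}. Our criterion is instead stationarity of the global objective under prompt shift.

The strongest bound we know for the update in~\cite{akk} follows from the biased-SGD analysis of Ajalloeian and Stich~\cite{as}, whose query complexity Shyam and Bullins~\cite{sb} showed to be tight. It gives the dimension-free floor $G^2(\sqrt{\tau/2}+\pl)^2$. Section~\ref{sec:conv} shows that the dependence on $\tau$ is real for that update, so improving it requires a change of algorithm. Prediction-powered training~\cite{ppssl} removes pseudo-label bias, but it assumes no prompt shift and uses a $d$-dimensional correction computed on labeled data.

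Our methods combine several known ideas. Fitting weights to match a mean is kernel mean matching~\cite{kmm}, and projecting private gradients onto public ones is used in private learning~\cite{zwb,gep}. Learning a distribution by multiplicative updates with a relative-entropy potential comes from private query release~\cite{hr}, where it has also been run on public data~\cite{pmwpub}. Sending directional derivatives along shared random directions is standard in zeroth-order federated tuning~\cite{kseed}. There the model moves along the random direction, which costs a factor $d$ in the worst case. We use the scalar to update the example weights, which avoids that factor. The logarithmic rate obtained by truncating a density ratio under a KL constraint appears in approximate rejection sampling~\cite{bp}.

The term $N^{-1/2}$ in our results is the usual rate of nonconvex SGD~\cite{gl,acd}. Our protocols receive messages and see entire loss functions, as in the global oracle of~\cite{foster}, so we prove its necessity directly. That proof builds on the chain constructions of~\cite{cdhs,acd} and the use of parallel copies in~\cite{spider}.

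\section{Method}

There are $K$ clients. Client $i$ draws examples $z=(x,y)$ from a law $\cP_i$. Let $\cP=K^{-1}\sum_i\cP_i$ and $F(\theta)=\E_{z\sim\cP}\,\ell(\theta;z)$ for $\theta\in\R^d$. Both halves of the reference objective $\bar\Phi$ in~\cite{akk} equal $F$, so $\bar\Phi=F$. We write $\mu[f]=\int f\,d\mu$.

All clients start from the same $\theta^0$ and share a random seed. At step $t$ they hold a common batch $z_1,\dots,z_B$ of pseudo-labeled public examples, produced by any consensus rule. Let $\phi^t(z)=\nabla\ell(\theta^t;z)$. Each participating client computes a private minibatch gradient $h_i^t$, which it never sends. We denote the average of these gradients by $h^t$. Every client then performs the same update
\[
\theta^{t+1}=\theta^t-\eta g^t,\qquad g^t=\sum_{j=1}^B\alpha_j\,\phi^t(z_j).
\]
We give two ways of choosing the weights $\alpha_j$.

\subsection{Per-Step Calibration}

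Let $U\in\R^{d\times B}$ have columns $\phi^t(z_j)$.
\begin{enumerate}
\item For each $j$, client $i$ uploads the score $\langle h_i^t,\phi^t(z_j)\rangle$, rounded at random and without bias to an adjacent multiple of $G^2/B$.
\item The server broadcasts the vector $s\in\R^B$ of average scores.
\item Each client uses the weights $\alpha=(U^\top U+G^2I)^{-1}s$.
\end{enumerate}
A score is the rate at which a private gradient step would reduce the loss on one public example. Up to rounding, $\alpha$ minimizes $\|h^t-U\alpha\|^2+G^2\|\alpha\|^2$.

\subsection{Persistent Calibration}

When the prompt distribution is fixed, a single weight function serves every step and can be learned gradually. The method has an accuracy $\varepsilon$, a cap $\gamma\ge1$ and a feedback probability $p$. It starts from $w^0\equiv1$.
\begin{enumerate}
\item Put $c=\max\{1,B^{-1}\sum_jw^t(z_j)\}$ and use the weights $\alpha_j=w^t(z_j)/(cB)$.
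\item Toss a shared coin. With probability $1-p$, nothing is sent and $w^{t+1}=w^t$.
\item Otherwise draw a shared $\xi\sim N(0,I_d)$. Client $i$ uploads $\langle h_i^t-g^t,\xi\rangle$, rounded to the nearest multiple of $G\varepsilon$. The server averages the uploads, rounds in the same way, and broadcasts the result $s$. Each client sets
\[
w^{t+1}(z)=\min\Big\{\gamma,\ \frac{w^t(z)}c\Big(a(z)+\sqrt{1+a(z)^2}\Big)\Big\},
\qquad a(z)=\frac{s\,\langle\phi^t(z),\xi\rangle}{36\,G^2}.
\]
\end{enumerate}
Evaluating $w^t$ on a new example takes one directional derivative for each earlier feedback step.

\section{Theory}

\subsection{Communication Complexity}

We count the traffic in addition to the pseudo-labeled examples themselves.

\paragraph{Per-step calibration.}
Each public example costs $\lceil\log_2(2B+1)\rceil$ bits of upload per client and $\lceil\log_2(2KB+1)\rceil$ bits of broadcast. For $K=10$ and $B=1024$ these are $12$ and $15$ bits, each less than one two-byte token.

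\paragraph{Persistent calibration.}
There are $pT$ feedback steps in expectation. In each, a client uploads one integer, which has expected length $O(\log(2/\varepsilon))$ in a standard prefix code. The server sends $s/(G\varepsilon)$ in signed unary, using $2+|s|/(G\varepsilon)$ bits.

\subsection{Convergence}\label{sec:conv}

We keep the assumptions of~\cite{akk}, stating the variance condition for the private gradient alone.

\begin{assumption}[Smoothness and private gradients]\label{a:smooth}
$F$ is $\Lambda$-smooth and $F(\theta^0)-\inf F\le D$. Given the past, $h^t$ is independent of the public batch, has mean $\nabla F(\theta^t)$, and has variance at most $\nu^2$.
\end{assumption}

\begin{assumption}[Public shift and pseudo-label noise]\label{a:shift}
For all $\theta$ and $z$, $\|\nabla\ell(\theta;z)\|\le G$. Given the past, the batch at step $t$ is i.i.d.\ from $\tQ^t=Q_X^t\otimes\widetilde\cP^t(\cdot\mid x)$. This law may depend on the past and satisfies
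\[
\KL(\cP_X\|Q_X^t)\le\tau,\qquad
\E_{x\sim Q^t_X}\TV\big(\cP(\cdot\mid x),\widetilde\cP^t(\cdot\mid x)\big)\le\pl .
\]
\end{assumption}

Let $\kl$ denote the KL divergence between Bernoulli laws, and define
\[
\kappa(u)=\max\{p\in[u,1]:\kl(p\|u)\le\tau\},\qquad
\psi(u)=u+\frac{\tau}{\log(\e+\tau/u)},
\]
with $\kappa(u)=1$ for $u>1$. Thus $\kappa(u)$ is the largest private probability of an event that has probability $u$ before the shift. The function $\kappa$ is nondecreasing and right-continuous, with $\kappa(0)=0$. By Lemma~\ref{lem:trunc}, it is of order $\min\{1,\psi(u)\}$. Define the calibrated gap by
\[
\Delta_B^2=\min\Big\{\Big(\sqrt{\tfrac\tau2}+\pl\Big)^2+\frac2B,\quad
\kappa\Big(\pl+\frac1{\sqrt B}\Big)^2+\frac2{\sqrt B},\quad
640\,\psi\Big(\pl+\frac1B\Big)^2+\frac4B\Big\}.
\]

\begin{lemma}[Calibrated public gradient gap]\label{lem:gap}
Under Assumption~\ref{a:shift}, conditionally on the past,
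\[
\E\min_{\alpha\in\R^B}\big\{\|\nabla F(\theta^t)-U\alpha\|^2+G^2\|\alpha\|^2\big\}\le G^2\Delta_B^2 .
\]
\end{lemma}

\begin{theorem}[Stationarity under per-step calibration]\label{thm:step}
Under Assumptions~\ref{a:smooth} and~\ref{a:shift}, per-step calibration with $\eta\le1/\Lambda$ satisfies
\[
\frac1T\sum_{t<T}\E\|\nabla F(\theta^t)\|^2\le\frac{2D}{\eta T}+\Lambda\eta\nu^2+G^2\Big(\Delta_B^2+\frac1{16B}\Big).
\]
\end{theorem}

\begin{theorem}[Stationarity under persistent calibration]\label{thm:pers}
There are universal constants $C_1,C_2\ge1$ with the following property. Let Assumptions~\ref{a:smooth} and~\ref{a:shift} hold with $\tau>0$ and a fixed prompt law $Q_X^t=Q_X$. Put $u=\pl+1/B$ and suppose that
\[
\frac{\nu^2}{G^2}+\frac1B+\psi(u)^2\le\varepsilon^2\le1,\qquad T\ge\frac\tau{\varepsilon^2}.
\]
Then persistent calibration with $\gamma=\e\sqrt{\e+\tau/u}$, $p=\tau/(C_1\varepsilon^2T)$ and $\eta\le1/\Lambda$ satisfies
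\[
\frac1T\sum_{t<T}\E\|\nabla F(\theta^t)\|^2\le\frac{2D}{\eta T}+C_2G^2\varepsilon^2 .
\]
In expectation over the whole run, each client uploads at most $\tau/\varepsilon^2$ scalars and the server broadcasts at most $C_2\tau/\varepsilon^2$ bits.
\end{theorem}

The proofs are in Appendix~\ref{app:upper}.

\paragraph{Remark.}
When the equal-weight gradient of~\cite{akk} averages $h^t$ with an independent public estimate, its variance bound allows $\nu^2=4\sigma^2+\zeta^2$. Theorem~\ref{thm:step} with step size $\eta/2$ then reproduces the first two terms of~\eqref{eq:old}. Its last term is at most one third of the last term of~\eqref{eq:old}, and is at most $G^2\kappa(\pl)^2+o(1)$ as $B\to\infty$. Per-step calibration needs no knowledge of $\tau$ or $\pl$.

\paragraph{Example.}
For $\tau=0.5$ and $\pl=0.01$, the limiting floor is $0.78G^2$ in~\eqref{eq:old}, $0.26G^2$ by~\cite{as}, and $0.05G^2$ by Theorem~\ref{thm:step}. For $\pl=0$ the three values are $0.75G^2$, $0.25G^2$ and $0$. No analysis of equal weights can reach zero. To see this, let $\ell(\theta;x)=\frac G2(x\theta+\sqrt{1+\theta^2})$ with $x=\pm1$, let $\cP_X$ be uniform, and let $Q_X$ have mean $\sqrt{1-\e^{-2\tau}}$. Then $\KL(\cP_X\|Q_X)=\tau$, and the only stationary point of the equal-weight objective has $|F'|^2=G^2(1-\e^{-2\tau})/16$.

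\subsection{Optimality}

\begin{definition}[Minimax stationarity error]
Fix $K,G,\Lambda,D,\tau,\pl$. An \emph{instance} consists of a dimension, an example space, a loss, client laws and one public law $\tQ$ that obey the bounds on smoothness, initial gap, gradients, shift and label noise above, with $\theta^0=0$.

In an \emph{$(N,b)$-protocol}, all parties know the loss and share a random seed and $N$ i.i.d.\ examples from $\tQ$. Private sampling, computation, reuse of examples and uploads are unrestricted. The messages received by client $i$ form a binary string of expected length at most $b$. The client computes a model $\hat\theta_i$ from this string, the shared information and its own samples. Define
\[
\Risk(N,b)=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \max_{i}\ \E\|\nabla F(\hat\theta_i)\|^2 .
\]
\end{definition}

\begin{theorem}[Optimal trade-off between public data, communication and shift]\label{thm:minimax}
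For all $K\ge2$, $N\ge1$, $b\ge1$, $\tau\ge0$ and $\pl\in[0,1]$,
\[
\Risk(N,b)\asymp G^2\min\Big\{1,\ \frac1{\sqrt N}+\psi\Big(\pl+\frac1N\Big)^2+\frac\tau b\Big\},
\]
where the implied constants depend only on $\Lambda D/G^2$. If $\kappa(\pl)\le\min\{1-1/K,\sqrt{\Lambda D}/G\}$, then
\[
\inf_{N,b}\Risk(N,b)=G^2\kappa(\pl)^2 .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Theorem~\ref{thm:pers} gives the upper bound on the rate, and Theorem~\ref{thm:step} gives the upper bound on the floor. For the lower bounds, one client has uninformative data. The $\psi$ term comes from a private example that the public data miss. The term $\tau/b$ comes from counting the distributions within KL distance $\tau$ of a uniform law. The term $N^{-1/2}$ comes from parallel chains, of which each example advances only one. Appendix~\ref{app:minimax} has the full proof.
\end{proof}

The floor $G^2(\tau+\pl^2)$ of~\eqref{eq:old} is thus of optimal order when clients receive only a constant number of bits beyond the pseudo-labels. With $b$ bits, its shift term falls by a factor of $b$ until the public data become the constraint.

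\section{Discussion and Conclusion}

Prompt shift and pseudo-label error play different roles once the public examples are calibrated. Shift alone causes no permanent error, although in the worst case the error decays only logarithmically in $N$. If $\chi^2(\cP\|\tQ)$ is finite, inequality~\eqref{eq:weights} below with $w=d\cP/d\tQ$ replaces $\Delta_B^2$ by $2(1+\chi^2)/B$. Label error does cause a permanent floor, and shift amplifies it from $G^2\pl^2$ to $G^2\kappa(\pl)^2$.

Our results have limits. Like~\eqref{eq:old}, the upper bounds concern a shared parameter vector, so they do not cover clients with different architectures. The lower bounds are worst-case over the dimension, and the one for label error uses responses too long to transmit. Theorem~\ref{thm:minimax} counts received bits, and the uploads of our protocol are larger by a logarithmic factor. We do not determine the dependence on $\Lambda D/G^2$, and we make no empirical or differential privacy claims.

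\appendix

\section{Convergence Proofs and Supporting Lemmas}\label{app:upper}

Throughout, $C$ is a universal constant that may change between occurrences. We drop the index $t$ when it is fixed. Let $Q=Q_X\otimes\cP(\cdot\mid x)$ be the law of public prompts with correct labels. Then $\KL(\cP\|Q)\le\tau$ and $\TV(Q,\tQ)\le\pl$.

Define $\mathsf d(a,w)=a\log(a/w)-a+w$. The inequality $\log x\le x-1$ at $x=\sqrt{w/a}$ gives the first bound below. The second follows from $w^2\le2+2(w-1)^2$ and $(\sqrt w+1)^2\le4\gamma$:
\begin{equation}\label{eq:hell}
(\sqrt a-\sqrt w)^2\le\mathsf d(a,w),\qquad
w^2\le2+8\gamma(\sqrt w-1)^2\quad(0\le w\le\gamma,\ \gamma\ge1).
\end{equation}

\subsection{A Supporting Lemma: Truncating the Density Ratio}

\begin{lemma}[Truncation]\label{lem:trunc}
Let $u>0$, $\gamma=\e\sqrt{\e+\tau/u}$, $L=d\cP_X/dQ_X$ and $w^\star=\min\{L,\gamma\}$. Then
\[
Q_X[\mathsf d(w^\star,1)]\le\tau,\qquad Q_X[L-w^\star]\le2\psi(u),\qquad
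\gamma u\le\e^2\psi(u),\qquad\gamma\tau u\le3\e^2\psi(u)^2 .
\]
Moreover, $\min\{1,\psi(u)/2\}\le\kappa(u)\le10\psi(u)$.
\end{lemma}

\begin{proof}
Put $X=\e+\tau/u$. We have $Q_X[\mathsf d(L,1)]=\KL(\cP_X\|Q_X)\le\tau$, and $\mathsf d(\cdot,1)$ increases on $[1,\infty)$. This proves the first bound. On $\{L>\gamma\}$ we have $\mathsf d(L,1)\ge L(\log\gamma-1)=\frac12L\log X$, which proves the second. The next two follow from $\gamma u=\e(\e u+\tau)/\sqrt X$, together with $1\le\log X\le\sqrt X$ and $\log^2X\le3\sqrt X$.

The bounds on $\kappa$ are clear for $u\ge1$, so let $u<1$. Applying the second and third bounds to two Bernoulli laws gives $\kappa(u)\le\gamma u+2\psi(u)\le10\psi(u)$. Finally let $p=\min\{1,\tau/\log X\}$, so that $p\le\tau$. If $p>u$, then $\kl(p\|u)\le p\log(p/u)\le p\log X\le\tau$. Hence $\kappa(u)\ge\max\{u,p\}\ge\min\{1,\psi(u)/2\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}

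For a function $w\ge0$, choose $\alpha_j=w(z_j)/B$. Then $U\alpha$ has mean $\tQ[w\phi]$ and variance at most $G^2\tQ[w^2]/B$, while $\E\|\alpha\|^2=\tQ[w^2]/B$. The expectation in the lemma is therefore at most
\begin{equation}\label{eq:weights}
\big\|\cP[\phi]-\tQ[w\phi]\big\|^2+\frac{2G^2}B\,\tQ[w^2].
\end{equation}

\paragraph{A. Truncating the joint ratio.}
Let $\widetilde L=d\cP/d\tQ$, with $\widetilde L=\infty$ on the singular part of $\cP$, and let $w=\min\{\widetilde L,\gamma\}$. Then $\tQ[w^2]\le\gamma$. The measure $\cP-w\tQ$ is nonnegative, so the norm in~\eqref{eq:weights} is at most $G$ times its mass.

For $\gamma=1$ this mass is $\TV(\cP,\tQ)\le\sqrt{\tau/2}+\pl$, by Pinsker's inequality. This gives the first entry of $\Delta_B^2$. In general the mass is at most $\cP(A)$, where $A=\{\widetilde L>\gamma\}$. We have $Q(A)\le\tQ(A)+\pl\le1/\gamma+\pl$, and $\kl(\cP(A)\|Q(A))\le\tau$ by data processing. Thus $\cP(A)\le\kappa(\pl+1/\gamma)$, and $\gamma=\sqrt B$ gives the second entry.

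\paragraph{B. Truncating the prompt ratio.}
Take $w=w^\star$ from Lemma~\ref{lem:trunc} with $u=\pl+1/B$. Then
\[
\|\cP[\phi]-\tQ[w^\star\phi]\|\le G\,Q_X[L-w^\star]+2G\gamma\pl\le(2+2\e^2)G\psi(u).
\]
Since $w^\star$ depends only on $x$, \eqref{eq:hell} gives $\tQ[(w^\star)^2]\le2+8\gamma\tau$. The second term of~\eqref{eq:weights} is thus at most $G^2(4/B+48\e^2\psi(u)^2)$. As $(2+2\e^2)^2+48\e^2<640$, this gives the third entry. \qed

\subsection{Proof of Theorem~\ref{thm:step}}

\paragraph{Bias and noise.}
Condition on the past and on the public batch. Put $S=U(U^\top U+G^2I)^{-1}$ and $A=SU^\top$. The singular value decomposition of $U$ shows that $\|S\|\le1/(2G)$ and $0\preceq A\preceq I$. We have $g^t=Ah^t+S\omega$, where the rounding error $\omega$ has mean zero given the private gradients and $\E\|\omega\|^2\le G^4/(4B)$. Hence $g^t$ has mean $\bar g=A\nabla F(\theta^t)$ and variance at most $\bar\nu^2=\nu^2+G^2/(16B)$.

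\paragraph{Descent.}
Smoothness and $\Lambda\eta\le1$ give
\begin{align*}
\E F(\theta^{t+1})
&\le F(\theta^t)-\eta\langle\nabla F(\theta^t),\bar g\rangle+\frac\eta2\|\bar g\|^2+\frac{\Lambda\eta^2}2\bar\nu^2\\
&=F(\theta^t)-\frac\eta2\|\nabla F(\theta^t)\|^2+\frac\eta2\|\nabla F(\theta^t)-\bar g\|^2+\frac{\Lambda\eta^2}2\bar\nu^2 .
\end{align*}
The vector $\bar g$ equals $U\alpha$ for the minimizer $\alpha$ in Lemma~\ref{lem:gap}. Averaging over the batch therefore gives $\E\|\nabla F(\theta^t)-\bar g\|^2\le G^2\Delta_B^2$. Sum over $t$ and divide by $\eta T/2$. \qed

\subsection{Proof of Theorem~\ref{thm:pers}}

By rescaling the loss, assume $G=1$. Take $w^\star$ from Lemma~\ref{lem:trunc} and define the potential $W_t=Q[\mathsf d(w^\star,w^t)]\ge0$. The law $Q$ is fixed even if the pseudo-labels change, and $W_0\le\tau$. At step $t$ write $w=w^t$, $\bar w=w/c$, and
\[
v=h^t-g^t,\qquad f=Q[(w^\star-\bar w)\phi],\qquad m=\frac1B\sum_jw(z_j)-Q[w].
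\]
The definition of $c$ gives $\|g^t\|\le1$, so $\|v\|\le2$. Parts A and B analyze a feedback step, conditionally on everything except $\xi$.

\paragraph{A. Normalization.}
If $c=1$, then $\bar w=w$. If $c>1$, then $Q[w]=c-m$. Since $Q[w^\star]\le1$, replacing $w$ by $\bar w$ increases the potential by at most
\[
\log c-(1-1/c)(c-m)=-(c-1-\log c)+(1-1/c)m\le\frac{m^2}2 .
\]
Here we used $c-1-\log c\ge\frac12(1-1/c)^2$ for $c\ge1$, which follows by differentiation. In both cases $Q[\bar w]\le1+|m|$, so $Q[\bar w+w^\star]\le3+m^2/4$.

\paragraph{B. Multiplicative update.}
For every real $a$,
\[
a+\sqrt{1+a^2}\le1+a+\frac{a^2}2,\qquad \log\big(a+\sqrt{1+a^2}\big)\ge a-\frac{a^2}2 .
\]
Capping at $\gamma$ cannot increase the potential, because $w^\star\le\gamma$. Therefore
\[
W_{t+1}-W_t\le\frac{m^2}2+Q[(\bar w-w^\star)a]+\frac12Q[(\bar w+w^\star)a^2].
\]
Put $\lambda=1/36$, so that $a=\lambda s\langle\phi,\xi\rangle$. The two roundings give $|s-\langle v,\xi\rangle|\le\varepsilon$. For the linear term,
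\[
\E_\xi Q[(\bar w-w^\star)a]=-\lambda\,\E_\xi\big[s\langle f,\xi\rangle\big]
\le-\lambda\big(\langle v,f\rangle-\varepsilon\|f\|\big)
\le-\frac\lambda2\big(\|v\|^2-\|v-f\|^2-\varepsilon^2\big).
\]
For the quadratic term, $\E_\xi\langle v,\xi\rangle^2\langle\phi(z),\xi\rangle^2\le3\|v\|^2$ in every dimension. Hence $\E_\xi a(z)^2\le2\lambda^2(3\|v\|^2+\varepsilon^2)$ for each $z$, and
\[
\frac12\E_\xi Q[(\bar w+w^\star)a^2]\le\lambda^2\Big(3+\frac{m^2}4\Big)(3\|v\|^2+\varepsilon^2)
\le\frac\lambda4\|v\|^2+3\lambda^2\varepsilon^2+\frac{13}4\lambda^2m^2 .
\]
Adding these estimates yields
\begin{equation}\label{eq:drift}
\E_\xi W_{t+1}-W_t\le-\frac{\|v\|^2}{144}+\|v-f\|^2+m^2+\varepsilon^2 .
\end{equation}

\paragraph{C. Error terms.}
Now condition only on the past. Decompose
\[
v-f=\big(h^t-\nabla F(\theta^t)\big)+Q[(L-w^\star)\phi]+\frac1c\Big(Q[w\phi]-\frac1B\sum_jw(z_j)\phi(z_j)\Big).
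\]
The first term has second moment at most $\nu^2$, and the second has norm at most $2\psi(u)$. Since $0\le w\le\gamma$, the last bracket and $m$ each have second moment at most $4\gamma^2\pl^2+\tQ[w^2]/B$. By~\eqref{eq:hell}, $(\sqrt w-1)^2\le2\mathsf d(w^\star,w)+2\mathsf d(w^\star,1)$, and so
\[
\tQ[w^2]\le Q[w^2]+\gamma^2\pl\le2+16\gamma(W_t+\tau)+\gamma^2\pl .
\]
Lemma~\ref{lem:trunc} bounds each of $\gamma^2\pl^2$, $\gamma^2\pl/B$ and $\gamma\tau/B$ by $C\psi(u)^2$. Thus, for a universal $C_1\ge1$,
\[
\E\big[\|v-f\|^2+m^2+\varepsilon^2\mid\text{past}\big]\le C_1\varepsilon^2(1+W_t/\tau).
\]

\paragraph{D. Telescoping.}
Let $y_t=1+\E W_t/\tau$, so that $y_0\le2$ and $y_t\ge1$. The feedback coin is independent of the batches and has probability $p=\tau/(C_1\varepsilon^2T)\le1$. By~\eqref{eq:drift},
\[
y_{t+1}\le\Big(1+\frac1T\Big)y_t-\frac{\E\|v^t\|^2}{144\,C_1\varepsilon^2T}.
\]
Dropping the last term shows that $y_t\le2\e$ for $t\le T$. Summing the inequality then gives $T^{-1}\sum_t\E\|v^t\|^2\le C\varepsilon^2$. Smoothness gives
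\[
F(\theta^{t+1})\le F(\theta^t)-\frac\eta2\|\nabla F(\theta^t)\|^2+\frac\eta2\|\nabla F(\theta^t)-g^t\|^2,
\]
and $\E\|\nabla F(\theta^t)-g^t\|^2\le2\nu^2+2\E\|v^t\|^2$. Summing proves the stationarity bound.

The expected number of feedback steps is $pT\le\tau/\varepsilon^2$. Since $\E_\xi|s|\le\varepsilon+\|v\|$, the expected broadcast length is at most $p\sum_t(3+\E\|v^t\|/\varepsilon)$, which is at most $CpT$ by Cauchy--Schwarz. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

In this appendix, $\lesssim$ and $\gtrsim$ hide constants that depend only on $\Lambda D/G^2$.

\subsection{Upper Bounds}

Take $T=B=\lfloor\sqrt N\rfloor$ and $\eta=1/\Lambda$. Let all clients participate with private minibatches of size $B$, so that $\nu^2\le G^2/B$, and output a uniformly random iterate. Per-step calibration uses a number of bits that depends only on $N$ and $K$. Letting $N\to\infty$ in Theorem~\ref{thm:step} gives $\inf_{N,b}\Risk\le G^2\kappa(\pl)^2$.

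For the rate we may assume $\tau>0$, since $\Risk$ is nondecreasing in $\tau$ and the claimed bound is continuous in $\tau$. Put $u=\pl+1/B$ and $\varepsilon^2=(2+\tau)/B+\psi(u)^2+C_2\tau/b$. Apply Theorem~\ref{thm:pers} if $\varepsilon\le1$, and use $\|\nabla F\|\le G$ otherwise. Lemma~\ref{lem:trunc} gives $\tau/B\le C\psi(u)^2$, so
\[
\Risk(N,b)\lesssim G^2\min\{1,\ 1/B+\psi(u)^2+\tau/b\}.
\]
It remains to check that $\psi(u)\le5\psi(u')+2/\sqrt B$ for $u'=\pl+1/N$. This is immediate if $\tau\le B^{-1/2}$. Otherwise it suffices to show that $\e+\tau/u'\le(\e+x)^5$, where $x=\tau/u$. If $\pl\ge1/B$, then $\tau/u'\le2x$. If $\pl<1/B$, then $x\ge\sqrt B/2$ and $u/u'\le2N/B\le8B\le32x^2$, so $\tau/u'\le32x^3$. Either estimate suffices.

\subsection{A Supporting Lemma: Short Messages}

Add a null example with zero loss, and let client~1 hold only this example. We call the $N$ public examples the \emph{pool}.

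\begin{lemma}[Short messages]\label{lem:msg}
Draw an instance at random, keeping the loss fixed. Let $\mathcal E$ be an event determined by the pool. Suppose that on $\mathcal E$, every fixed $\theta$ satisfies $\Pr[\|\nabla F(\theta)\|<\epsilon\mid\text{pool}]\le\delta$. Then for every $l>0$,
\[
\Risk(N,b)\ge\epsilon^2\big(\Pr[\mathcal E]-b/l-2^{l+1}\delta\big).
\]
\end{lemma}

\begin{proof}
Client~1 receives more than $l$ bits with probability at most $b/l$. Given the pool and the seed, strings of length at most $l$ lead to fewer than $2^{l+1}$ outputs. The seed is independent of the instance and the pool, so a union bound over these outputs applies.
\end{proof}

In particular, if $\delta$ can be made arbitrarily small, the terms involving $l$ can be dropped.

Sections~\ref{app:bits} and~\ref{app:chain} use two conventions. First, there is only one possible response, and we specify a target law and a public law on prompts. Clients $2,\dots,K$ receive the target law, and the public law is mixed with the null example in proportion $1/K$. This multiplies $F$ by $1-1/K\ge1/2$ and does not increase the KL divergence.

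Second, it suffices to build instances with constants $G_0,\Lambda_0,D_0$ such that $\Lambda_0D_0\le CG_0^2$. Indeed, put $a=\min\{G/G_0,\sqrt{\Lambda D/(\Lambda_0D_0)}\}$ and $a'=\Lambda/(a\Lambda_0)$. The loss $(a/a')\,\ell(a'\theta;z)$ is admissible, and its gradients are multiplied by $a\gtrsim G/G_0$.

\subsection{Lower Bound from Missing Coverage}

Let $s\in\{0,1/(2N)\}$ and put
\[
u=\pl+s,\qquad p=\min\{\kappa(u),\,1-1/K,\,\sqrt{\Lambda D}/G\},\qquad q=\min\{u,p\}.
\]
Then $\kl(p\|q)\le\tau$, and we may assume $p>0$. There is one non-null prompt. It has probability $p$ under $\cP_X$, shared equally among clients $2,\dots,K$, and probability $q$ under $Q_X$. Its correct response is a hidden vector $v$, uniform on $\{\pm d^{-1/2}\}^d$. Its pseudo-label is $v$ with probability $(q-\pl)_+/q$ and null otherwise. The label error is at most $\pl$, and a public example contains $v$ with probability at most $s$.

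Let $\mathsf H_r(y)$ equal $\|y\|^2/(2r)$ for $\|y\|\le r$ and $\|y\|-r/2$ otherwise. Set $r=pG/\Lambda$. A null response has zero loss, and a response $v$ has loss $G\,\mathsf H_r(\theta-\frac32rv)$. Then $F$ is $\Lambda$-smooth, with initial gap $p^2G^2/\Lambda\le D$.

We have $\|\nabla F(\theta)\|=pG$ unless $\|\theta-\frac32rv\|<r$, which forces $\langle\theta,v\rangle>\frac{\sqrt5}3\|\theta\|$. If the pool does not contain $v$, Hoeffding's inequality bounds the probability of this event by $\e^{-5d/18}$ for each fixed $\theta$. Letting $d\to\infty$ in Lemma~\ref{lem:msg} gives
\[
\Risk(N,b)\ge(1-s)^NG^2p^2 .
\]
The choice $s=0$ proves the exact floor. For $s=1/(2N)$, Lemma~\ref{lem:trunc} and the inequality $\psi(x/2)\ge\psi(x)/2$ give $\Risk\gtrsim G^2\min\{1,\psi(\pl+1/N)^2\}$.

\subsection{Lower Bound from Limited Communication}\label{app:bits}

If $\tau\le1$, put $J=2$ and $\beta=\sqrt\tau$. Otherwise put $J=\lfloor\e^\tau\rfloor$ and $\beta=1$. In both cases $\beta^2\log J\ge\tau/2$. Let $n=\lceil20b/\log J\rceil$. The prompts are the basis vectors $e_{ij}$ of $\R^{n\times J}$, and the public law is uniform. For a hidden uniform $\sigma\in[J]^n$, the target law gives $e_{ij}$ the mass
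\[
\frac1n\Big(\frac{1-\beta}J+\beta\,\mathbf 1\{j=\sigma_i\}\Big).
\]
The KL divergence is at most $\chi^2=\beta^2$ in the first case and equals $\log J$ in the second, so it is at most $\tau$. The pool is independent of $\sigma$.

Use the loss $\mathsf H_1(\theta)-\langle z,\theta\rangle$, for which $(G_0,\Lambda_0,D_0)=(2,1,\frac12)$. Then $\nabla F(\theta)$ is a known function of $\theta$ minus $\frac\beta n\sum_ie_{i\sigma_i}$. Given $\theta$, decode each $\sigma_i$ by the nearest candidate in row $i$. Every wrongly decoded row contributes at least $\beta^2/(2n^2)$ to $\|\nabla F(\theta)\|^2$. Hence $\|\nabla F(\theta)\|^2<\beta^2/(16n)$ allows at most $n/8$ wrong rows. Since $\sum_{j\le n/8}\binom nj\le2^{5n/8}$, this has probability at most $2^{5n/8}J^{-7n/8}\le J^{-n/4}\le\e^{-5b}$.

Apply Lemma~\ref{lem:msg} with $l=4b$, noting that $2^{4b+1}\e^{-5b}\le1/4$. This gives $\Risk\gtrsim G^2\beta^2/n\gtrsim G^2\min\{1,\tau/b\}$.

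\subsection{Lower Bound from Finite Public Data}\label{app:chain}

We show that $\Risk\gtrsim G^2/\sqrt N$ even when the public law equals the target law. Put $k=\lceil\sqrt N\rceil$, $m=2k$ and $H=4k+2$. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$.

We use the following fact twice. Suppose that each of the functions $a_1,\dots,a_H$ has gradient bounded by $C$ and $\beta$-Lipschitz, and that $a_t$ depends only on blocks $t-1$ and $t$ of the variable. Then the Jacobian of $a=(a_t)$ has operator norm at most $\sqrt2C$ and is $\sqrt2\beta$-Lipschitz. The function $a\mapsto\sqrt{1+\|a_+\|^2}$ has a $1$-Lipschitz gradient of norm at most $1$. By the chain rule,
\begin{equation}\label{eq:comp}
\sqrt{1+\|a(\cdot)_+\|^2}\ \text{ has a gradient that is bounded by $C$ and $C(1+\beta)$-Lipschitz.}
\end{equation}

\paragraph{A. A chain.}
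For $x\in\R^H$ put $x_0=1$ and $r_t=(2\Psi(x_{t-1})-1-x_t)_+$ for $1\le t\le H$, with $r_{H+1}=0$. Let $f=f_1+f_2$, where
\[
f_1=\sqrt{1+\|r\|^2},\qquad f_2=-2\sum_{t=1}^H\Psi(x_t).
\]
By~\eqref{eq:comp}, $f$ is $C$-smooth. Also $f(0)-\inf f\le3H$. With $C_0=1+2\|\Psi'\|_\infty$,
\[
\partial_tf=-r_t/f_1-2\Psi'(x_t)(1-r_{t+1}/f_1)\in[-C_0,\,-r_t/f_1].
\]
This derivative vanishes when $x_t\ge1$, so $\langle\nabla f(x),x\rangle\ge-C_0H$. If $\|\nabla f(x)\|\le0.3$, then $\|r\|/f_1\le0.3$ and hence $\|r\|<\frac12$. Induction on $t$ then gives $x_t>\frac12$ for all $t$.

\paragraph{B. Embedding the chain.}
For $\sigma\in\{1,2\}^n$, let $v=n^{-1/2}\sum_ie_{i\sigma_i}\in\R^{2n}$. For an integer $J$ chosen below, let $v_t=v^{\otimes J^t}$. These are unit vectors with nonnegative entries. Define the isometry $Vx=(x_tv_t)_{t=1}^H$ into $\mathcal H=\bigoplus_{t=1}^H(\R^{2n})^{\otimes J^t}$.

Put $R=20C_0H$. Fix a radial map $\varrho:\mathcal H\to\mathcal H$ that is the identity on the ball of radius $R$, with $\|\varrho\|\le2R$ and a Jacobian that has norm at most $1$ and is $C/R$-Lipschitz. Let $\Gamma(0)=0$ and $\Gamma'(s)=\min\{(s-R/2)_+,\,C_0\sqrt H+1\}$. The function
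\[
F_v(y)=f(V^\top\varrho(y))+\Gamma(\|y\|)
\]
is $C$-smooth and has initial gap at most $3H$. We claim that
\begin{equation}\label{eq:stat}
\|\nabla F_v(y)\|\le0.1\quad\Longrightarrow\quad\|y\|<R\ \text{ and }\ \langle y_H,v_H\rangle>\tfrac12 .
\end{equation}
For $\|y\|\ge R$ the gradient has norm at least $\Gamma'(\|y\|)-C_0\sqrt H=1$. For $\|y\|<R$ it equals $V\nabla f(x)+\Gamma'(\|y\|)\,y/\|y\|$, where $x=V^\top y$. If $\Gamma'(\|y\|)>0$, then $\|y\|>R/2$, and the inner product with $y/\|y\|$ gives $\Gamma'(\|y\|)\le0.1+2C_0H/R=0.2$. In either case $\|\nabla f(x)\|\le0.3$, and part A proves~\eqref{eq:stat}.

\paragraph{C. Partial views.}
For $q\le\frac12$, a \emph{$q$-view} of $v$ consists of a uniformly random set $A\subset[n]$ of size $qn$ and the symbols $\sigma_i$ for $i\notin A$. It determines $\tilde v=n^{-1/2}\sum_{i\notin A}e_{i\sigma_i}$ and the orthogonal projection $\Pi_0$ onto the span of $\tilde v$ and all $e_{ij}$ with $i\in A$. Let $\Pi=\bigoplus_t\Pi_0^{\otimes J^t}$. For every fixed $y\in\mathcal H$,
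\begin{equation}\label{eq:view}
\|\tilde v-v\|^2=q,\qquad\E\|(\Pi-VV^\top)y\|^2\le2q\|y\|^2 .
\end{equation}
To prove the second bound, note that $\Pi_0v=v$. Thus $\Pi_0=vv^\top+\Pi'$ for a projection $\Pi'\preceq I-vv^\top$. For $h\perp v$, let $h_A$ be the part of $h$ in the rows indexed by $A$. Then $|\langle h,\tilde v\rangle|=|\langle h_A,v-\tilde v\rangle|\le\sqrt q\,\|h_A\|$, so $\|\Pi_0h\|^2\le\|h_A\|^2/(1-q)$. Hence $\E\Pi'\preceq2q(I-vv^\top)$. Now expand $\Pi_0^{\otimes j}-(vv^\top)^{\otimes j}$. In each term, bound all but one of the factors $\Pi'$ by $I-vv^\top$ and take expectations. The sum is at most $2qI$. Since $\Pi-VV^\top$ is a projection, \eqref{eq:view} follows.

\paragraph{D. Evaluating the chain from a view.}
We extend $f_1$ and $f_2$ by functions that do not depend on $v$. For $y_0\in\R^{2n}$ and $y\in\mathcal H$, with positive parts and absolute values taken entrywise, define
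\begin{gather*}
\mathsf g(y_t)=\Psi(\|(y_t)_+\|),\qquad \mathsf n(y_t)=\Psi(2\|y_t\|)\,\frac{y_t}{\|y_t\|},\\
\mathsf x_t=\Psi(J\|y_t\|)\frac{\langle y_t,|y_t|\rangle}{\|y_t\|}+\big(1-\Psi(J\|y_t\|)\big)\big\langle y_t,\mathsf n(y_{t-1})^{\otimes J}\big\rangle,\\
\mathsf F_1(y_0,y)=\Big(1+\sum_{t=1}^H\big(2\mathsf g(y_{t-1})-1-\mathsf x_t\big)_+^2\Big)^{1/2},\qquad
\mathsf F_2(y)=-2\sum_{t=1}^H\mathsf g(y_t).
\end{gather*}
At $(y_0,y)=(v,Vx)$ we have $\mathsf g(y_t)=\Psi(x_t)$. Also $\mathsf x_t=x_t$ whenever $x_{t-1}\ge\frac14$ or $|x_t|\ge1/(2J)$. In the remaining case $\Psi(x_{t-1})=0$ and $|\mathsf x_t|\le|x_t|<1$, so both $r_t$ and the corresponding term of $\mathsf F_1$ vanish. Therefore $\mathsf F_1(v,Vx)=f_1(x)$ and $\mathsf F_2(Vx)=f_2(x)$.

The derivatives of $\mathsf g$ and $\mathsf n$ are bounded by $C$ and $C$-Lipschitz. The function $\langle y_t,|y_t|\rangle/\|y_t\|$ is at most $\|y_t\|$ in absolute value, and its gradient is bounded by $3$ and locally $C/\|y_t\|$-Lipschitz. The map $(1-\Psi(J\|y_t\|))y_t$ and its first two derivatives are bounded by $C/J$, $C$ and $CJ$. For $\mathsf n^{\otimes J}$ the three bounds are $1$, $CJ$ and $CJ^2$. By the product rule, $\nabla\mathsf x_t$ is bounded by $C$ and $CJ$-Lipschitz, and by~\eqref{eq:comp} so is $\nabla\mathsf F_1$. The gradient of $\mathsf F_2$ is bounded by $C\sqrt H$ and $C$-Lipschitz.

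Fix $y$ with $\|y\|\le2R$. Let $\nabla_2$ denote the gradient in the second argument, and put $h=\nabla_2\mathsf F_1(v,VV^\top y)$, which does not depend on the view. The gradient of $\mathsf F_1(\tilde v,\Pi y)-f_1(V^\top y)$ equals
\[
\Pi\big(\nabla_2\mathsf F_1(\tilde v,\Pi y)-h\big)+(\Pi-VV^\top)h .
\]
Applying~\eqref{eq:view} to both terms, and treating $\mathsf F_2$ in the same way, gives
\begin{equation}\label{eq:approx}
\begin{aligned}
\E\big\|\nabla_y[\mathsf F_1(\tilde v,\Pi y)-f_1(V^\top y)]\big\|&\le CJR\sqrt q,\\
\E\big\|\nabla_y[\mathsf F_2(\Pi y)-f_2(V^\top y)]\big\|&\le CR\sqrt q .
\end{aligned}
\end{equation}

\paragraph{E. The instance.}
Let $p=1/(2N)$. Choose a large integer $1/q_0$ and put $J=q_0^{-N}$, so that $CR\sqrt{q_0}\le p/2$ and $R\e^{-J/8}\le\frac14$. Call a $q_0$-view \emph{coarse} and a $J^{-4}$-view \emph{fine}. The first bound in~\eqref{eq:approx} for a fine view and the second for a coarse view are then both at most $p/2$. None of these parameters depends on $n$, which will tend to infinity through multiples of $J^4$.

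Draw $v^1,\dots,v^m$ independently and uniformly. For $\theta=(\theta^1,\dots,\theta^m)\in\mathcal H^m$, put $y^j=\sqrt m\,\theta^j$ and $F(\theta)=m^{-1}\sum_jF_{v^j}(y^j)$. Then
\[
\|\nabla F(\theta)\|^2=\frac1m\sum_j\|\nabla F_{v^j}(y^j)\|^2 .
\]
An \emph{ordinary} prompt contains a uniform index $I\in[m]$, a fine view $(\tilde v,\Pi)$ of $v^I$, and a coarse view of each $v^j$ with projection $\Pi^j$. All erased sets are independent. Its loss is
\[
\mathsf F_1\big(\tilde v,\Pi\varrho(y^I)\big)+\frac1m\sum_j\Big[\mathsf F_2\big(\Pi^j\varrho(y^j)\big)+\Gamma(\|y^j\|)\Big],
\]
whose gradient in $\theta$ has norm at most $C(\sqrt m+\sqrt H)$. Let $\bar F$ be the mean of this loss given $v^1,\dots,v^m$. By~\eqref{eq:approx}, $\|\nabla\bar F-\nabla F\|\le p$ everywhere.

A prompt is ordinary with probability $1-p$. Otherwise it contains all the $v^j$ and has loss $\bar F+(F-\bar F)/p$. The expected loss is then exactly $F$, and $(G_0,\Lambda_0,D_0)=(C\sqrt k,C,3H)$.

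\paragraph{F. The pool does not locate a stationary point.}
With probability at least $\frac12$, no prompt in the pool contains the $v^j$ themselves. Since $N\le k^2$, at least $m/2$ indices $j$ receive at most $k$ fine views. Call these indices \emph{light}. For a light $j$, let $\alpha$ be the fraction of the symbols of $v^j$ that are erased in all its views. As $n\to\infty$, this fraction concentrates at the product of the erasure rates, which is at least $q_0^NJ^{-4k}=J^{1-H}$. Let $\mathcal E$ be the event that all non-null prompts are ordinary and that $\alpha\ge\frac12J^{1-H}$ for every light index. Then $\Pr[\mathcal E]\ge\frac12-o(1)$.

Condition on a pool in $\mathcal E$, fix a light $j$, and write $v=v^j$. Its erased symbols are independent and uniform. Its conditional mean $\bar v$ satisfies $\|\bar v\|^2=\langle v,\bar v\rangle=1-\alpha/2$. With $M=J^H$, this gives $\|\bar v^{\otimes M}\|\le\e^{-\alpha M/4}\le\e^{-J/8}\le1/(4R)$.

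Put $Z=v^{\otimes M}-\bar v^{\otimes M}$, and let $(v',Z')$ be a conditionally independent copy of $(v,Z)$. Then $\langle Z,Z'\rangle=\langle v,v'\rangle^M-(1-\alpha/2)^M$. The variable $\langle v,v'\rangle\in[0,1]$ has mean $1-\alpha/2$ and variance at most $1/(4n)$. Hence
\[
\|\E ZZ^\top\|_{\mathrm{op}}^2\le\|\E ZZ^\top\|_{\mathrm F}^2=\E\langle Z,Z'\rangle^2\le\frac{M^2}{4n}.
\]
For a fixed $y$, \eqref{eq:stat} shows that $\|\nabla F_v(y)\|\le0.1$ requires $\|y\|<R$ and $\langle y_H,Z\rangle\ge\frac14$. By Markov's inequality, this has probability at most $8R^2M/\sqrt n$.

Finally, $\|\nabla F(\theta)\|^2<1/200$ requires $\|\nabla F_{v^j}(y^j)\|\le0.1$ for some light $j$. For a fixed $\theta$, this has conditional probability at most $8mR^2M/\sqrt n$, which tends to $0$. Lemma~\ref{lem:msg} and rescaling give $\Risk\gtrsim G^2/k\gtrsim G^2/\sqrt N$.

\medskip
The largest of the three lower bounds is at least one third of their sum. This completes the proof of Theorem~\ref{thm:minimax}. \qed

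\end{document}
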